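# Sharp Wasserstein Ambiguity Radii for Sampled-Data Multiplicative Systems: Overlapping Windows Remove Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a Wasserstein ambiguity set must be when it is built from overlapping multi-period data. A sampled-data controller with period $n$ needs the law of the $n$-step compound disturbance in $\mathbb R^d$, and it estimates this law from $N$ overlapping windows of one record. We consider stationary disturbances that are conditionally nondegenerate and whose memory may be as long as the sampling period. We prove that the smallest valid $1$-Wasserstein radius, in units of the $n$-step volatility, is of order $\phi_d(N)+\phi_{d-2}(N/n)$, where $\phi_d(M)$ is the classical rate for $M$ independent points in dimension $d$. The result is uniform in $1\le n\le N$ and includes the logarithms in the critical dimensions two and four. The empirical law of the overlapping windows attains this order, and no other center improves on it. For $d\ge5$, disjoint windows need a record longer by a factor of order $\min\{n,\delta^{-2}\}$ to reach relative accuracy $\delta$. As a consequence, long-run performance guarantees that were conditional on coverage hold with a prescribed probability.

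## 1. Introduction

This paper studies the calibration step in sampled-data distributionally robust control. In the framework of Hsieh [12], a positive state evolves as
$$V_{k+1}=V_k\,\Phi_n(u_k,\mathcal X_{k,n}),$$
where $\mathcal X_{k,n}\in\mathbb R^d$ is the disturbance aggregated over $n$ steps. The controller chooses $u$ and $n$ against the worst law in a Wasserstein ball of radius $\varepsilon_n$. The statistical guarantees in [12] all rest on one event: the ball contains the true law.

In the implementation of [12, Section 4], the center of the ball is the empirical law of all *overlapping* $n$-step compound returns in a look-back period. A footnote there observes that the usual sufficient conditions for coverage do not apply, and a block bootstrap is used as an approximation. We ask for the smallest valid radius as a function of both $n$ and the number $N$ of windows. The dependence on $n$ matters because the controller compares sampling periods through their radii.

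One might count the windows as $N$ independent points, or as $N/n$. In general neither count is right. They behave like $N/n$ independent points *in dimension $d-2$*, until the rate of $N$ points in dimension $d$ takes over.

### 1.1. Motivation and Literature Review

*Radii under Dependence.* Wasserstein radii are usually calibrated from convergence rates of empirical measures [3, 10, 15]. Extensions to dependent data use mixing coefficients or convergence to equilibrium [7, 10, 17]. Such information cannot give more than an effective sample size $N/n$ here, because a sequence that repeats each value $n$ times has the same dependence range as the windows.

*Overlapping versus Disjoint Blocks.* For the classical estimators of variances and extreme-value parameters, overlap reduces the variance by a constant factor [6, 14]. Aichele et al. [2] document the errors caused by treating overlapping scenarios as independent in risk estimation.

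*Occupation Measures.* The exponent $1/(d-2)$ is known for diffusions on compact manifolds, by Wang and Zhu [19]. Huesmann, Mattesini and Trevisan [13] treat fractional Brownian motion on a torus, including discrete sampling. Divol, Guérin, Nguyen and Tran [9] prove minimax bounds for reversible diffusions with smooth invariant densities, with a logarithmic gap in dimension four. These are the closest earlier results. They do not cover windows of general steps, which are neither Markov nor Gaussian, and whose law changes with $n$.

We borrow two devices from this literature and from Ambrosio, Stra and Trevisan [4]: heat smoothing followed by a negative Sobolev norm, and Lipschitz truncation. The reduction to testing is Assouad's [18]; see [16] for its use with Wasserstein loss.

### 1.2. Contributions

*A Coverage Bound for Overlapping Windows:* Theorem 3.1 gives a valid radius for compound disturbances under a moment, an anti-concentration and a mixing condition.

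*Minimax Optimality in Every Dimension:* Theorem 3.6 shows that no center permits a radius of smaller order. The proof constructs two families of stationary, finitely dependent processes. The first hides a displacement in a telescoping noise term. The second realizes a prescribed small perturbation of the window law and yields the critical logarithms.

*A Polynomial Gain over Disjoint Windows:* Proposition 3.8 shows that for $d\ge3$ the gain from overlap is unbounded. For $d\ge5$ it also shows that our rate is exact for each process with diffusive increments, including independent steps.

*Long-Run Guarantees:* Corollary 3.9 turns the conditional guarantee of [12] into one that holds with a prescribed probability.

Section 2 formulates the problem, Section 3 contains the results and proofs, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries and Problem Formulation

### 2.1. Notation

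We use the Euclidean norm $|\cdot|$; another ground norm changes only the constants. Positive constants $c,C$ may change from line to line. They depend only on $d$ and on the constant $K$ of Assumption 2.1, and in Section 3.2 only on $d$. We write $\mu(g)=\int g\,d\mu$ and $D=(-4,4)^d$.

The Hellinger distance is given by $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It dominates the total variation distance, and its square is subadditive over products.

For $M\ge1$ and integer $j$, put
$$
\phi_j(M)=\begin{cases}M^{-1/2},& j\le1,\\ (\log(eM)/M)^{1/2},& j=2,\\ M^{-1/j},& j\ge3,\end{cases}
\qquad
\psi_d(n,N)=\phi_d(N)+\phi_{d-2}(N/n).
$$

We use two published results.

- **(T1)** A sum of $k$ independent vectors in $\mathbb R^d$, each with density at most $M$, has density at most $C_dMk^{-d/2}$ [5].
- **(T2)** For $v\in C_c^\infty(D)$ and $M>0$, there is an $M$-Lipschitz function $v_M$ that vanishes outside $D$ and differs from $v$ on a set of measure at most $C_dM^{-4}\|\nabla v\|_{L^4}^4$ [1, 8].

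### 2.2. Aggregated Disturbances

Let $(\xi_t)_{t\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^d$, whose terms we call *steps*. The vector of one-step log-returns is $\sigma\xi_t$. We assume that the $n$-step volatility $\sigma_n:=\sigma\sqrt n$ lies in $(0,1]$. Define
$$
Y_t=\frac1{\sqrt n}\sum_{s=t-n+1}^t\xi_s,\qquad
\mathcal X_t=\sigma_n\Psi(Y_t),\qquad
\Psi(y)=\Big(\frac{e^{\sigma_ny_i}-1}{\sigma_n}\Big)_{i\le d}.
$$
Thus $\mathcal X_t$ is the vector of compound returns over the window ending at $t$. The mean value theorem gives
$$
e^{-R}|y-y'|\le|\Psi(y)-\Psi(y')|\le e^{R}|y-y'|\qquad\text{for }y,y'\in[-R,R]^d. \tag{2.1}
$$

Fix $N\ge n$. The *record* is $\xi_{2-n},\dots,\xi_N$. We write $\mathbb F_n$ for the law of $\mathcal X_0$, $\mu$ for the law of $Y_0$, and
$$\widehat{\mathbb F}_n=\frac1N\sum_{t=1}^N\delta_{\mathcal X_t}.$$

### 2.3. Standing Assumptions

Let $b(k)$ be the total variation distance between the joint law of $\big((\xi_s)_{s\le0},(\xi_s)_{s\ge k}\big)$ and the product of its two marginals.

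**Assumption 2.1 (Diffusive Disturbances).** The class $\mathcal P_n(K)$ consists of the stationary processes with the following properties.

- **(A1)** (*Moments*) $\mathbb E e^{6|Y_0|}\le K$.
- **(A2)** (*Conditional Nondegeneracy*) For $1\le k\le n$, the conditional law of $\xi_1+\dots+\xi_k$ given $(\xi_s)_{s\le0}$ has density at most $Kk^{-d/2}$.
- **(A3)** (*Mixing*) $b(k)\le Ke^{-k/(Kn)}$ for all $k\ge1$.

Condition (A3) allows memory as long as the sampling period. In that situation the one-step law does not determine $\mathbb F_n$, which is the reason to work with windows.

### 2.4. The Calibration Problem

A *center* is any probability measure $\widetilde{\mathbb F}$ on $\mathbb R^d$ that is a measurable function of the record.

**Problem 2.2 (Smallest Calibrated Radius).** For $\beta\in(0,1)$, determine the infimum $\varepsilon^*(n,N,\beta)$ of the numbers $\varepsilon$ for which some center satisfies
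$$
\mathbb P\big(W_1(\widetilde{\mathbb F},\mathbb F_n)\le\varepsilon\big)\ge1-\beta\qquad\text{for every process in }\mathcal P_n(K).
$$

This is the coverage requirement of [12], at the order $p=1$ used in its experiments.

## 3. Theoretical Results

### 3.1. Coverage by Overlapping Windows

**Theorem 3.1 (Upper Bound).** *For all $1\le n\le N$ and every process in $\mathcal P_n(K)$,*
$$
\big(\mathbb E\,W_1(\widehat{\mathbb F}_n,\mathbb F_n)^2\big)^{1/2}\le C\sigma_n\psi_d(n,N).
$$

*Proof.* Let $\widehat\mu$ be the empirical law of $Y_1,\dots,Y_N$. Put $\omega(y)=\exp(2\sqrt{1+|y|^2})$ and $\nu=\omega\cdot(\widehat\mu-\mu)$. By (A1), $\mu(\omega^3)\le C$. Let $p_s$ be the Gaussian density with Fourier transform $e^{-s|z|^2}$, and fix $\delta\in(0,1]$.

*Reduce to a Sobolev Norm:* If $f$ is $1$-Lipschitz with $f(0)=0$, then $|f\circ\Psi|$ and $|\nabla(f\circ\Psi)|$ are at most $e^{|y|}$. Hence $h=(f\circ\Psi)/\omega$ satisfies $|h|,|\nabla h|\le3e^{-|y|}$. It follows that $\|h\|_{H^1}\le C$ and $|h-h*p_{\delta^2/2}|\le C\delta$. Kantorovich duality gives
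$$
\sigma_n^{-1}W_1(\widehat{\mathbb F}_n,\mathbb F_n)=\sup_f\nu(h)\le C\delta\,(\widehat\mu+\mu)(\omega)+C\|\nu*p_{\delta^2/2}\|_{H^{-1}}. \tag{3.1}
$$
The first term has $L^2(\mathbb P)$ norm at most $C\delta$. For the second, set
$$\mathcal V(s)=\mathbb E\iint p_s(y-y')\,\nu(dy)\,\nu(dy').$$
By Plancherel's identity, $\mathcal V$ is nonnegative and nonincreasing. Since $(1+|z|^2)^{-1}=\int_0^\infty e^{-s}e^{-s|z|^2}ds$,
$$
\mathbb E\|\nu*p_{\delta^2/2}\|_{H^{-1}}^2=\int_0^\infty e^{-s}\mathcal V(s+\delta^2)\,ds\le\mathcal V(1)+\int_{\delta^2}^1\mathcal V(s)\,ds. \tag{3.2}
$$

*Bound Each Lag:* Fix $s\le1$ and put $\Gamma(y,y')=\omega(y)\omega(y')p_s(y-y')$. The inequality $\omega(y')\le\omega(y)e^{2|y-y'|}$ gives
$$\Gamma(y,y')\le C\omega(y)^2p_{2s}(y'-y).$$
Let $P_k$ be the law of $(Y_0,Y_k)$ and $I_k=\int\Gamma\,d(P_k-\mu\otimes\mu)$. By stationarity,
$$\mathcal V(s)\le\frac2N\sum_{k\ge0}\max\{I_k,0\}.$$

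For $k\ge1$, apply (A2) to the last $l=\min\{k,n\}$ steps of $Y_k$. This shows that $Y_k$ has conditional density at most $K(n/l)^{d/2}$ given $Y_0$. Since also $p_{2s}\le Cs^{-d/2}$,
$$
I_k\le\mathbb E\,\Gamma(Y_0,Y_k)\le C\max\{s,k/n\}^{-d/2},\qquad0\le k\le n.
$$

For $k>n$, the positive part of $P_k-\mu\otimes\mu$ is dominated by $P_k$ and has mass at most $b(k-n+1)$. Hölder's inequality and the conditional density bound give
$$
I_k\le b(k-n+1)^{1/4}\Big(C\mu(\omega^{8/3})\int p_{2s}^{4/3}\Big)^{3/4}\le C\,b(k-n+1)^{1/4}s^{-d/8}.
$$
By (A3), $\sum_kb(k)^{1/4}\le Cn$. Therefore
$$
\mathcal V(s)\le\frac CN\Big(s^{-d/2}+n\int_0^1\max\{s,x\}^{-d/2}dx+ns^{-d/8}\Big).
$$

*Integrate over Scales:* We have $s^{-d/8}\le s^{-1/2}+s^{1-d/2}$ for $s\le1$, and
$$\int_{\delta^2}^1\int_0^1\max\{s,x\}^{-d/2}\,dx\,ds\le2\int_{\delta^2}^1s^{1-d/2}ds.$$
Thus (3.2) is at most $C\big(\mathcal I_d(N)+\mathcal I_{d-2}(N/n)\big)$, where
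$$
\mathcal I_j(M)=\frac1M\Big(1+\int_{\delta^2}^1s^{-j/2}ds\Big).
$$
In each of the cases $j\le1$, $j=2$ and $j\ge3$, direct integration gives $\mathcal I_j(M)\le C\phi_j(M)^2$ whenever $\delta\ge\phi_j(M)$. Taking $\delta=\max\{\phi_d(N),\phi_{d-2}(N/n)\}\le1$ in (3.1) completes the proof. ∎

**Remark 3.2 (Why Two Dimensions).** The following picture explains the rate. Consecutive windows differ by about $n^{-1/2}$, so they trace roughly $N/n$ independent random-walk paths. For $d\ge3$ and $r\ge n^{-1/2}$, each path visits about $r^{-2}$ of the $r^{-d}$ cells of side $r$. A disjoint window visits one.

### 3.2. Minimax Lower Bound

All processes constructed below belong to $\mathcal P_n(K_0)$ for one constant $K_0=K_0(d)$. Call $\delta>0$ *unresolvable* if, for every center, some process in $\mathcal P_n(K_0)$ with bounded steps satisfies
$$\mathbb P\big(W_1(\widetilde{\mathbb F},\mathbb F_n)\ge\sigma_n\delta\big)\ge1/3.$$

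Consider a family of such processes indexed by $\theta\in\{-1,1\}^J$, with $J$ finite. Let $\mu_\theta$ and $\mathbb F_\theta$ be the laws of $Y_0$ and $\mathcal X_0$. For weights $\lambda_j\ge0$ summing to one, put $\operatorname{Ham}(\theta,\theta')=\sum_j\lambda_j\mathbf 1\{\theta_j\ne\theta_j'\}$.

**Lemma 3.3 (Reduction to Testing).** *Suppose that:*

*(i) changing one coordinate of $\theta$ changes the law of the record by at most $1/10$ in total variation;*

*(ii) there is a set $\mathcal G$, containing at least $99\%$ of the sign vectors, such that for $\theta,\theta'\in\mathcal G$ with $\operatorname{Ham}(\theta,\theta')\ge1/10$ some $1$-Lipschitz $g$ vanishing outside $D$ satisfies $\mu_\theta(g)-\mu_{\theta'}(g)\ge\delta$.*

*Then $e^{-4}\delta/2$ is unresolvable.*

*Proof.* By (2.1), the function $g\circ\Psi^{-1}$, extended by zero, is $e^4$-Lipschitz. Hence each pair in (ii) satisfies $W_1(\mathbb F_\theta,\mathbb F_{\theta'})\ge e^{-4}\sigma_n\delta$.

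Draw $\theta$ uniformly, and let $\widehat\theta$ minimize $W_1(\widetilde{\mathbb F},\mathbb F_{\theta'})$ over $\theta'\in\mathcal G$. By (i), each coordinate of $\widehat\theta$ is wrong with probability at least $9/20$. Since $\operatorname{Ham}\le1$, it follows that $\operatorname{Ham}(\widehat\theta,\theta)\ge1/10$ with probability at least $7/18$. With probability at least $7/18-1/100>1/3$, we also have $\theta\in\mathcal G$. On that event,
$$2W_1(\widetilde{\mathbb F},\mathbb F_\theta)\ge W_1(\mathbb F_{\widehat\theta},\mathbb F_\theta)\ge e^{-4}\sigma_n\delta.$$
Some fixed $\theta$ attains at least the average probability. ∎

The first family perturbs the window law at one spatial scale.

**Proposition 3.4 (Single-Scale Perturbations).** *For every $r\in\{1,\tfrac12,\tfrac13,\dots\}$, the number*
$$
c\,r\min\Big\{1,\Big(\frac{1+nr^2}{Nr^d}\Big)^{1/2}\Big\}
$$
*is unresolvable.*

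*Proof.* Let $q(y)=\prod_i\cos^2(\pi y_i/2)$ on $[-1,1]^d$. Let $q_l$ be the density of $l^{-1/2}$ times a sum of $l$ independent draws from $q$. There is a cube $D_0=(-c_*,c_*)^d\subset D$ such that, uniformly in $l$ and $v$,
$$
q_l(y)\le Ce^{-c|y|^2},\qquad q_l\ge c\ \text{ on }D_0,\qquad\mathsf H\big(q,q(\cdot-v)\big)\le C|v|. \tag{3.3}
$$
Indeed, each one-dimensional factor of $q_l$ is even and log-concave, hence nonincreasing on $[0,\infty)$, and it is bounded by (T1). Hoeffding's inequality and monotonicity give the first claim. For small $c_*$, boundedness and Chebyshev's inequality put mass at least $1/2$ on $\{c_*<|y|\le2\}$, so the factor is at least $1/8$ at $c_*$. The third claim holds because $\sqrt q$ is Lipschitz with compact support.

*Construct the Family:* Split $D_0$ into $r^{-d}$ cubes $y_j+rD_0$, with equal weights $\lambda_j$. Fix a nonzero $\varphi\in C_c^\infty(D_0)$ with $|\nabla\varphi|\le1$, and put
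$$f_\theta(y)=r\sum_j\theta_j\,\varphi\big((y-y_j)/r\big).$$
Then $|\nabla f_\theta|\le1$ and $\|\nabla^2f_\theta\|\le C/r$. For $\kappa,a\in(0,1]$ to be chosen, set
$$
\tau=\kappa r,\qquad m=\max\{1,\lfloor n\tau^2\rfloor\}\le n,\qquad\rho=\tau\sqrt{n/m}\le\sqrt2.
$$

Let all $\xi_t^0$ and $\eta_t$ be independent with density $q$, and let $Y_t^0$ be the normalized windows of $\xi^0$. Define
$$
\zeta_t=\eta_t+am^{-1/2}\nabla f_\theta(Y_t^0),\qquad\xi_t=\xi_t^0+\rho(\zeta_t-\zeta_{t-m}).
$$
The added term telescopes, so the normalized windows of $\xi$ are
$$
Y_t^\theta=Y_t^0+\tau(G_t-G_{t-n})+a\tau(A_tf_\theta-A_{t-n}f_\theta), \tag{3.4}
$$
where
$$G_t=m^{-1/2}\sum_{s=t-m+1}^t\eta_s,\qquad A_tf=m^{-1}\sum_{s=t-m+1}^t\nabla f(Y_s^0).$$

*Verify the Assumptions:* The steps are stationary and bounded, and $b(k)=0$ for $k\ge2n$. Condition (A1) follows from (3.3) and (3.4).

For (A2), condition on $(\xi_s^0,\eta_s)_{s\le0}$ and put $l=\min\{k,m\}$. Then
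$$
\xi_1+\dots+\xi_k=z+B+\rho\sqrt l\,(Z+v).
$$
Here $z$ is fixed by the conditioning, $B=\xi_1^0+\dots+\xi_k^0$, the vector $v$ is a function of $\xi^0$ with $|v|\le1$, and $Z\sim q_l$ is independent of $\xi^0$. Conditioning also on $\xi^0$, the density at $x$ is at most
$$C(\rho\sqrt l)^{-d}\exp\big(-c|x-z-B|^2/(\rho^2l)\big).$$
Integrating against the density of $B$, which is at most $Ck^{-d/2}$, proves (A2). None of these bounds depends on $\kappa$ or $a$.

*Separate the Laws:* Put $g=(f_\theta-f_{\theta'})/2$, which is $1$-Lipschitz, and drive both processes by the same $\xi^0$ and $\eta$. By (3.4),
$$
g(Y_0^\theta)-g(Y_0^{\theta'})=2a\tau\,S\cdot(A_0g-A_{-n}g),
$$
where $S$ is the average of $\nabla g$ over the segment joining the two points. This segment lies within $\tau(|G_0|+|G_{-n}|+2)$ of $Y_0^0$. Hence $\mathbb E|S-\nabla g(Y_0^0)|\le C\tau/r=C\kappa$.

Since $m-1\le n\tau^2$, we have $\mathbb E|Y_t^0-Y_s^0|\le C\tau$ for $|t-s|<m$. Hence also $\mathbb E|A_tg-\nabla g(Y_t^0)|\le C\kappa$. All these gradients and averages are bounded by one, and $Y_0^0,Y_{-n}^0$ are independent with the same law. With $\bar v=\mathbb E\nabla g(Y_0^0)$, we obtain
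$$
\mu_\theta(g)-\mu_{\theta'}(g)\ge2a\tau\big(\mathbb E|\nabla g(Y_0^0)-\bar v|^2-C\kappa\big).
$$
Because $\int_{D_0}\nabla g=0$, (3.3) gives
$$
\mathbb E|\nabla g(Y_0^0)-\bar v|^2\ge c\int_{D_0}|\nabla g-\bar v|^2\ge c\int_{D_0}|\nabla g|^2\ge c\operatorname{Ham}(\theta,\theta').
$$
Fix $\kappa=\kappa(d)$ small. Condition (ii) of Lemma 3.3 then holds with $\mathcal G$ the whole set and $\delta=car$.

*Bound the Information:* The record is a fixed function of $\xi^0$ and at most $3N$ of the variables $\zeta_t$. The law of $\xi^0$ does not depend on $\theta$, and given $\xi^0$ the $\zeta_t$ are independent. Changing $\theta_j$ shifts $\zeta_t$ by at most $2am^{-1/2}$, and only when $Y_t^0$ lies in cube $j$. That event has probability at most $Cr^d$.

By (3.3), the squared Hellinger distance is therefore at most $CNa^2r^d/m$. Condition (i) holds for $a=\min\{1,c(m/(Nr^d))^{1/2}\}$. Since $m\ge c(1+nr^2)$, Lemma 3.3 gives the claim. ∎

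The critical logarithms require many scales at once. The noise used above would blur the finer scales, so we use a different family.

**Proposition 3.5 (Multiscale Perturbations).** *Let $L=\lfloor(N/n)^{1/(4d)}\rfloor$ and $J=\{1,\dots,L\}^d$. Then the number*
$$
c\Big(\frac1N\sum_{j\in J}\big(|j|^{-2}+n|j|^{-4}\big)\Big)^{1/2}
$$
*is unresolvable.*

*Proof.* Let $\gamma$ denote the standard Gaussian law on $\mathbb R^d$ and its density. In this proof, $\mathbb E$ refers to independent steps with law $\gamma$, and $\|\cdot\|_\gamma$ is the norm of $L^2(\gamma)$.

*Invert the Window Covariance:* Under $\mathbb E$, the pair $(Y_0,Y_k)$ is Gaussian with cross-covariance $(1-|k|/n)_+I$. Let $w$ be smooth and compactly supported with $\gamma(w)=0$, and let $w^{(i)}$ be its Hermite component of degree $i\ge1$. Put
$$
a_i=\sum_{|k|<n}(1-|k|/n)^i,\qquad f=\sum_{i\ge1}\frac{w^{(i)}}{a_i},\qquad T[w]=\sum_{t=1}^nf(Y_t).
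$$
The variable $T[w]$ is centered, is linear in $w$, and depends only on the $2n-1$ steps $\xi_{2-n},\dots,\xi_n$. Comparison with an integral gives $a_i\ge\max\{1,n/(2i)\}$.

By Mehler's formula, $\mathbb E[g(Y_k)f(Y_0)]=\sum_{i\ge1}(1-|k|/n)_+^i\,\gamma(g\,w^{(i)})/a_i$. Summing over the lags and using $\|\nabla w\|_\gamma^2=\sum_ii\|w^{(i)}\|_\gamma^2$, we obtain for bounded $g$
$$
\sum_{s=2-n}^{2n-1}\mathbb E\big[g(Y_s)T[w]\big]=n\gamma(gw), \tag{3.5}
$$
$$
\mathbb E\,T[w]^2\le n\sum_{i\ge1}\frac{\|w^{(i)}\|_\gamma^2}{a_i}\le\min\big\{n\|w\|_\gamma^2,\ 2\|\nabla w\|_\gamma^2\big\}. \tag{3.6}
$$

*Choose the Perturbations:* Fix $\chi\in C_c^\infty(D)$ equal to one on $[-\pi,\pi]^d$. For $j\in J$ and a small $\kappa>0$, put
$$
v_j(y)=\chi(y)\cos(j\cdot y),\qquad\alpha_j^2=\frac{\kappa^2}N\big(|j|^{-4}+n|j|^{-6}\big),\qquad\Lambda^2=\sum_j\alpha_j^2|j|^2,
$$
and use the weights $\lambda_j=\alpha_j^2|j|^2/\Lambda^2$. Define
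$$
v_\theta=\sum_j\theta_j\alpha_jv_j,\qquad T_j=T[-\Delta v_j/\gamma],\qquad T_\theta=\sum_j\theta_j\alpha_jT_j.
$$
By (3.6), $\mathbb ET_j^2\le C\min\{n|j|^4,|j|^6\}$. Also $\Lambda\ge c\kappa\sqrt{n/N}$. Consequently,
$$
\alpha_j^2\,\mathbb ET_j^2\le C\kappa^2\frac nN,\qquad\mathbb ET_\theta^2\le CL^{2d}\kappa^2\frac nN\le C\kappa\Lambda. \tag{3.7}
$$

Clip $T_\theta$ to $[-1/4,1/4]$, subtract the mean, and call the result $\widetilde T_\theta$. Then $|\widetilde T_\theta|\le1/2$ and $\mathbb E|\widetilde T_\theta-T_\theta|\le8\,\mathbb ET_\theta^2$. Let $Q_\theta$ be the law on blocks of $2n-1$ steps with density $1+\widetilde T_\theta$ relative to the Gaussian law.

*Construct the Family:* Attach independent uniform labels to the integers. Mark $t$ if its label is the largest within distance $3n$. Each integer is marked with probability $1/(6n+1)$, and marks are more than $3n$ apart. At each mark $t$, draw the steps $t+2-n,\dots,t+n$ from $Q_\theta$, independently across marks. Draw all remaining steps independently from $\gamma$.

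The process is stationary, and $b(k)=0$ for $k>8n$. Any $n$ consecutive steps meet at most one block. Given the marks and the past, their density relative to the Gaussian law is a ratio of two numbers in $[1/2,3/2]$, so it is at most $3$. This proves (A1)–(A3).

Summing over the possible positions of the block gives
$$\mu_\theta(g)-\gamma(g)=\frac1{6n+1}\sum_{s=2-n}^{2n-1}\mathbb E\big[g(Y_s)\widetilde T_\theta\big].$$
A $1$-Lipschitz $g$ that vanishes outside $D$ is bounded by $4$. For such $g$, (3.5), (3.7) and integration by parts yield
$$
\Big|\mu_\theta(g)-\gamma(g)-\frac n{6n+1}\int\nabla g\cdot\nabla v_\theta\Big|\le C\kappa\Lambda. \tag{3.8}
$$

*Separate the Laws:* For uniform $\theta$, Khintchine's inequality bounds the mean of $\|\nabla v_\theta\|_{L^4}^4$ by $C\Lambda^4$. By Markov's inequality, $\|\nabla v_\theta\|_{L^4}\le C\Lambda$ on a set $\mathcal G$ containing $99\%$ of the sign vectors.

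Take $\theta,\theta'\in\mathcal G$ with $\operatorname{Ham}(\theta,\theta')\ge1/10$, and put $v=v_\theta-v_{\theta'}$. Orthogonality on $[-\pi,\pi]^d$ gives $\|\nabla v\|_{L^2}^2\ge\Lambda^2/10$. Apply (T2) and let $E=\{v_M\ne v\}$. The two gradients agree almost everywhere outside $E$, so Hölder's inequality gives
$$
\int\nabla v_M\cdot\nabla v\ge\|\nabla v\|_{L^2}^2-\int_E\big(|\nabla v|^2+M|\nabla v|\big)\ge\frac{\Lambda^2}{10}-\frac{C\Lambda^4}{M^2}.
$$
Take $M$ to be a large multiple of $\Lambda$ and $g=v_M/M$. Then $\int\nabla g\cdot\nabla v\ge c\Lambda$, with $c$ independent of $\kappa$. For small $\kappa$, (3.8) gives condition (ii) of Lemma 3.3 with $\delta=c\Lambda$.

*Bound the Information:* Suppose that $\theta$ and $\theta'$ differ only at $j$. Clipping and centering are contractions in $L^2$, and both block densities are at least $1/2$. Hence
$$
\mathsf H^2(Q_\theta,Q_{\theta'})\le\tfrac12\mathbb E(T_\theta-T_{\theta'})^2=2\alpha_j^2\,\mathbb ET_j^2\le C\kappa^2n/N.
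$$
At most $3N/n$ blocks meet the record. Conditioning on the marks, we obtain (i) for small $\kappa$.

*Make the Steps Bounded:* Apply $x\mapsto R\tanh(x/R)$, with $R\ge1$, to every coordinate of every step. This does not increase total variation distances or the dependence range. It maps $\gamma$ to a symmetric product law that is sub-Gaussian and has bounded density, uniformly in $R$. By (T1), the verification of (A1)–(A3) therefore applies again.

The finitely many integrals $\mu_\theta(g)$ used above converge as $R\to\infty$. Thus (ii) survives for large $R$, with $\delta$ halved, and Lemma 3.3 completes the proof. ∎

**Theorem 3.6 (Minimax Lower Bound).** *Let $d\ge1$ and $1\le n\le N$. For every center $\widetilde{\mathbb F}$, some finitely dependent process in $\mathcal P_n(K_0)$ with bounded steps satisfies*
$$
\mathbb P\big(W_1(\widetilde{\mathbb F},\mathbb F_n)\ge c\,\sigma_n\psi_d(n,N)\big)\ge1/3.
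$$

*Proof.* Apply Proposition 3.4 with $1/r$ equal to $1$, to $\lceil N^{1/d}\rceil$, and, for $d\ge5$, to $\lceil(N/n)^{1/(d-2)}\rceil$. Constant multiples of
$$\sqrt{n/N},\qquad N^{-1/d},\qquad(n/N)^{1/(d-2)}$$
are unresolvable, respectively. The largest of these settles every $d\notin\{2,4\}$.

In Proposition 3.5, we have $\sum_{j\in J}|j|^{-d}\ge c\log(eL)\ge c\log(eN/n)$. For $d=4$, this supplies the remaining term $\phi_2(N/n)$. For $d=2$, it supplies $\big((n+\log(eN/n))/N\big)^{1/2}$. This is at least $c\psi_2(n,N)$, because $\log(eN)\le\log(eN/n)+n$. ∎

Chebyshev's inequality and the two theorems solve Problem 2.2 up to constants.

**Corollary 3.7 (Smallest Calibrated Radius).** *For $K\ge K_0$, $\beta<1/3$ and $1\le n\le N$,*
$$
c\,\sigma_n\psi_d(n,N)\le\varepsilon^*(n,N,\beta)\le C\beta^{-1/2}\sigma_n\psi_d(n,N),
$$
*and the center $\widehat{\mathbb F}_n$ attains the upper bound.*

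Data-dependent radii obey the same limit. By Theorem 3.6, any radius with coverage $1-\beta$ over the class is at least $c\sigma_n\psi_d(n,N)$ with probability at least $1/3-\beta$ under some process. The lower bounds also hold for every order $p$, since $W_p\ge W_1$.

### 3.3. Comparison with Disjoint Windows

The next result concerns each individual process.

**Proposition 3.8 (Process-by-Process Bounds).** *Fix a process in $\mathcal P_n(K)$.*

*(i) Every probability measure with at most $M$ atoms is at $W_1$-distance at least $c\sigma_nM^{-1/d}$ from $\mathbb F_n$. In particular, the empirical law of the disjoint windows has error at least $c\sigma_n(n/N)^{1/d}$ for every record.*

*(ii) If $d\ge5$ and $\mathbb E|\xi_1+\dots+\xi_k|^2\le Kk$ for $k\le n$, then*
$$c\sigma_n\psi_d(n,N)\le\mathbb E\,W_1(\widehat{\mathbb F}_n,\mathbb F_n)\le C\sigma_n\psi_d(n,N).$$

*Proof.* (i) By (A1), choose $R=R(K)$ with $\mathbb P(|Y_0|\le R)\ge3/4$. By (A2), $Y_0$ has density at most $K$. Hence (2.1) gives, for every $x$,
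$$\mathbb P\big(|Y_0|\le R,\ |\mathcal X_0-x|\le\sigma_n\delta\big)\le C\delta^d.$$
For $\delta=cM^{-1/d}$, the point $\mathcal X_0$ is farther than $\sigma_n\delta$ from all $M$ atoms with probability at least $1/2$. This proves the first claim. The record contains at most $2N/n$ disjoint windows, which gives the second.

(ii) The upper bound is Theorem 3.1, and (i) supplies the term $N^{-1/d}$. Put $r=(n/N)^{1/(d-2)}$ and $m=\lceil\kappa nr^2\rceil$, with $\kappa\le1$. Group the windows into runs of $m$, and move each window to the first one in its run. By (2.1), (A1) and the Cauchy–Schwarz inequality, the expected cost is at most
$$C\sigma_n\sqrt{(m-1)/n}\le C\sigma_n\kappa^{1/2}r.$$
The resulting measure has at most $2N/m\le2/(\kappa r^d)$ atoms. By (i),
$$\mathbb EW_1(\widehat{\mathbb F}_n,\mathbb F_n)\ge\sigma_nr\,(c\kappa^{1/d}-C\kappa^{1/2}).$$
Choose $\kappa$ small. ∎

For $d\ge3$, the ratio $\psi_d(n,N)/(n/N)^{1/d}$ tends to zero whenever $n\to\infty$ and $N/n\to\infty$. For $d\ge5$ and $n\le N^{2/d}$, overlapping windows attain the rate of $N$ independent windows, although adjacent ones share all but one step.

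### 3.4. Long-Run Performance Guarantees

We return to the control problem of [12]. Let $\mathcal N$ be a finite set of sampling periods, with $N_n\ge n$ windows available at period $n$. The stage reward $r_n(u,x)$ is continuous on $\mathcal U_{\rm v}(n;\eta)\times\mathfrak X_n$. Here $\mathcal U_{\rm v}(n;\eta)$ is the compact set of viable controls, and the compact set $\mathfrak X_n$ contains the support of $\mathbb F_n$. Define
$$
J_{\rm true}(n)=\max_u\frac1n\mathbb F_n\big(r_n(u,\cdot)\big),\qquad
J^*(n)=\max_u\ \inf_{W_1(\mathbb F,\widehat{\mathbb F}_n)\le\varepsilon_n}\frac1n\mathbb F\big(r_n(u,\cdot)\big),
$$
where $\mathbb F$ ranges over laws on $\mathfrak X_n$. Let $J^*_{\rm cvx}(n)$ be the value of the convex relaxation in [12], which bounds the robust objective from below at each control.

**Corollary 3.9 (Calibrated Long-Run Guarantee).** *Suppose that, for each $n\in\mathcal N$, the process belongs to $\mathcal P_n(K)$ and $r_n(u,\cdot)$ is $\mathsf L$-Lipschitz on $\mathfrak X_n$ for all viable $u$. With $C$ from Theorem 3.1, set*
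$$
\varepsilon_n=C\sqrt{|\mathcal N|/\beta}\;\sigma_n\psi_d(n,N_n).
$$
*With probability at least $1-\beta$, the following statements hold.*

*(i) An optimal pair $(n^*,u^*)$ for the relaxation earns a long-run average reward per step of at least $J^*_{\rm cvx}(n^*)$.*

*(ii) An optimal pair for the exact robust problem earns at least*
$$\max_{n\in\mathcal N}\Big(J_{\rm true}(n)-\frac{2\mathsf L\varepsilon_n}{n}\Big).$$

*Proof.* By Theorem 3.1, Chebyshev's inequality and a union bound, all the balls contain their true laws with probability at least $1-\beta$.

By (A3), the disturbances sampled every $n$ steps form an ergodic sequence, so their empirical laws converge weakly to $\mathbb F_n$ almost surely. The long-run reward therefore equals $\mathbb F_n(r_n(u,\cdot))/n$ for all $u$ simultaneously, including a data-dependent $u$. On the coverage event, this is at least the robust objective at $u$, which proves (i).

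On the same event, every law in the ball is within $2\varepsilon_n$ of $\mathbb F_n$. Thus $J^*(n)\ge J_{\rm true}(n)-2\mathsf L\varepsilon_n/n$, which proves (ii). ∎

## 4. Illustrative Examples

### 4.1. Admissible Disturbances

Let $\xi_t=m_t+s_t\eta_t$, where the $\eta_t$ are independent and identically distributed, centered and bounded, with a bounded density. Let the drift and volatility $(m_t,s_t)$ be stationary, independent of $\eta$, and satisfy (A3). Assume that $|m_t|\le Cn^{-1/2}$ and that the scalar $s_t$ lies in a fixed compact subset of $(0,\infty)$.

Conditioning on $(m,s)$, Hoeffding's inequality gives (A1) and (T1) gives (A2). The mixing condition is inherited, and the variance condition of Proposition 3.8(ii) also holds. This example includes independent steps and regime-switching models whose regimes last about one sampling period.

### 4.2. Log-Optimal Portfolio Control

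For the reward $\log(u^\top x+c_n(u))$ of [12] with viability margin $\eta$, one may take $\mathsf L=\max_u|u|/\eta$. Passing to excess returns translates both laws and does not change $W_1$. The table lists the smallest calibrated radius in units of $\sigma_n$.

| Number of assets | Order of $\varepsilon^*/\sigma_n$ |
|---|---|
| $d=1$ | $(n/N)^{1/2}$ |
| $d=2$ | $((n+\log N)/N)^{1/2}$ |
| $d=3$ | $N^{-1/3}+(n/N)^{1/2}$ |
| $d=4$ | $N^{-1/4}+((n/N)\log(eN/n))^{1/2}$ |
| $d\ge5$ | $N^{-1/d}+(n/N)^{1/(d-2)}$ |

For the ten assets of [12], a radius $\delta\sigma_n$ needs a record of order $\delta^{-10}+n\delta^{-8}$ with overlapping windows. With disjoint windows it needs at least order $n\delta^{-10}$.

The penalty $\varepsilon_n/n$ in Corollary 3.9 also depends on the sampling period in a way that changes with the dimension. For $d=3$ and $n\ge N^{1/3}$, it is of order $\sigma N^{-1/2}$ whatever $n$ is. For $d\ge5$, it is of order
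$$
\sigma\big(n^{-1/2}N^{-1/d}+n^{-(d-4)/(2d-4)}N^{-1/(d-2)}\big),
$$
which decreases in $n$. In high dimension, this penalty favors slow sampling even when there are no transaction costs.

## 5. Conclusion

We determined the order of the smallest Wasserstein radius that covers the law of an $n$-step compound disturbance, jointly in the sampling period and the record length, in every dimension. Overlapping windows attain it. For $d\ge3$, their advantage over disjoint windows is polynomial.

The results have three limits. First, the upper bound is for $p=1$, and its constant is not explicit, so it gives the scaling of the radius rather than a numerical value. Second, the least favorable processes have dependent steps, and we make no minimax claim when independence is known in advance. Third, the lower bound concerns coverage of the true law, which is what [12] requires. Guarantees tailored to one reward class can use smaller radii [11]. Sharp rates for $p>1$ and for heavy-tailed steps are left open.
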